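# Variance Reduction with Hidden Clusters: Trading Labels and Buffers for Epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-momentum methods remove the between-cluster part of the gradient noise. They must be given the clusters and their proportions, and they keep one model-sized buffer per cluster. We show that on a finite dataset none of this is needed, and we determine the price of doing without it. We construct an unbiased gradient estimator whose time-averaged variance matches, up to a factor $1+\eta$, that of sampling stratified by the best clustering of the data. The estimator is never told this clustering. The guarantee holds along the trajectory of any optimizer and uses neither convexity nor smoothness. Suppose there are $N$ clusters and the total variance is $\rho$ times the in-cluster variance. Then $\Theta(N\log\rho/\log A)$ epochs are necessary and sufficient for an unbiased estimator to come within a factor $A$ of the stratified variance. We derive convergence rates in which the between-cluster variance appears only inside a logarithm. For non-convex problems on an infinite stream, we move it, up to logarithms, from the $\varepsilon^{-4}$ term of the complexity to an $\varepsilon^{-2}$ term.

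## 1 Introduction

Let $\mathbb P$ be a data distribution and $\ell$ a loss with gradient $g(\theta,x)$. We study the risk minimization problem

$$\min_{\theta\in\mathbb R^d} f(\theta),\qquad f(\theta)=\mathbb E_{x\sim\mathbb P}\,\ell(\theta,x).$$

The speed of Stochastic Gradient Descent (SGD) is limited by the variance of its gradients. Classical variance reduction subtracts an older gradient of the same example (Johnson & Zhang, 2013; Defazio et al., 2014). This requires the gradient of each example to change slowly, which often fails in deep learning (Defazio & Bottou, 2019).

Clusters offer another route. For any partition of the data, the total variance splits into an in-cluster and a between-cluster part, $\sigma_{tot}^2=\sigma_{in}^2+\sigma_{bet}^2$. Building on Yuan et al. (2019), Tondji, Kashubin and Cisse (2021) proposed Discover, which keeps one momentum buffer per cluster. For smooth and strongly convex losses, they bound its steady-state error in terms of the in-cluster noise.

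Their experiments expose the main obstacle. On CIFAR-10, Discover reaches 91.09% accuracy with random clusters, 93.6% with augmentations as clusters and 94.2% with classes as clusters. The last choice also needs more memory than the second. So the designer must guess a good partition, although its quality depends on gradients at iterates that have not been computed yet. We ask whether an optimizer can obtain the benefit of the best clustering without being told what it is.

**Our contributions are the following.**

- **An estimator that competes with every clustering.** The estimator, called Uncover, is unbiased and receives no labels or proportions. It stores a constant number of model-sized vectors and $O(N\log\rho)$ scalars per example, where $\rho=\sigma_{tot}^2/\sigma_{in}^2$. With $B$ gradient evaluations per step, all overhead included, its average variance is $(1+\eta)\sigma_{in}^2/B$. This holds once a batch can cover the clusters and training lasts $O_\eta(N\log\rho)$ epochs (Theorem 1 and Corollary 1).
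- **A matching lower bound.** The number of epochs needed to reach variance $A\sigma_{in}^2/B$ is $\Theta(N\log\rho/\log A)$. The condition on the batch size is also necessary (Theorem 2).
- **Convergence rates.** On $n$ examples, the standard non-convex and accelerated strongly convex rates hold with $\sigma_{in}^2$ in place of $\sigma_{tot}^2$. Learning the structure costs $O(nN\log\rho)$ evaluations at any accuracy (Theorem 3). We also treat infinite streams (Theorem 4).

Section 2 reviews earlier work. Sections 3 and 4 present the model and the algorithm. Sections 5 and 6 give the lower bounds and the rates. All proofs are in the appendix.

## 2 Variance Reduction from Structure in the Data

**Known clusters.** For an example $x$ from cluster $c$, COVER (Yuan et al., 2019) and Discover move along

$$g(\theta_t,x)-g_t^{(c)}+\sum_{c'}p_{c'}\,g_t^{(c')},$$

where $g_t^{(c)}$ is a moving average of the gradients of cluster $c$. This needs the label $c$ and the proportions $p_{c'}$. SILAGE (Sokolov et al., 2026) also keeps one buffer for each block of a given partition. Stratified sampling (Zhao & Zhang, 2014) needs no buffers, but it too takes the partition as input.

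**Clustering the gradients.** For linear models, similar inputs have similar gradients, so clusters can be computed beforehand (Zhao & Zhang, 2014; Hofmann et al., 2015). For deep networks, Faghri et al. (2020) periodically cluster the current gradients. They characterize the best partition at a fixed iterate, but give no guarantee along a trajectory.

**Online variance reduction.** Borsos et al. (2018) compete with the best importance sampling distribution, a benchmark that ignores similarity between examples. Borsos et al. (2019) compete with mixtures of a given list of samplers. Their regret grows polynomially with the length of the list, which is exponential if the list contains all clusterings. It is also proportional to a bound on the squared gradients, and hence retains the between-cluster variance.

**Snapshots and online low-rank approximation.** Our algorithm builds on several known ideas.

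- Boyaval & Lelièvre (2010) use copies of a parametrized integrand at a few parameter values as control variates. They select these values offline from a trial set.
- Online leverage score sampling and its determinant potential are due to Cohen et al. (2016). Regularization by a spectral tail comes from Cohen et al. (2017). Online low-rank versions appear in Bhaskara et al. (2019) and Braverman et al. (2020). These methods read every arriving vector in full, which here would cost an epoch per step.
- Krishnamurthy & Singh (2013) and Balcan & Zhang (2016) test each column of a matrix on a few entries and read it in full if the test fails. In the presence of noise, their error bounds grow with the rank.

Our main new ingredient is an analysis showing that a test on a few examples loses almost nothing in cumulative variance, even under adaptive noise with only a second moment (Lemmas 1 and 2).

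## 3 Exploiting Hidden Clusters

**The estimation problem.** At each step $t=1,\dots,T$, an environment chooses a square-integrable function $g_t$ from examples to $\mathbb R^d$. The choice may be random and may depend on everything that happened earlier. Typically $g_t(x)=g(\theta_t,x)$, possibly with fresh augmentation or dropout. The estimator evaluates $g_t$ at examples of its choice and returns an estimate $\hat g_t$ of $\bar g_t=\mathbb E_x\,g_t(x)$. Here $\mathbb E_x$ integrates only over $x\sim\mathbb P$.

A *clustering* is a partition of the examples into at most $N$ cells, each of mass at least $p_{\min}$. It may be random, but it is fixed before the first step. The estimator never sees it. Let $c(x)$ be the cell of $x$, and let $\bar g_t^{(c)}$ be the mean of $g_t$ on cell $c$. Define

$$\sigma_{in}^2=\frac1T\sum_t\mathbb E\,\mathbb E_x\|g_t(x)-\bar g_t^{(c(x))}\|^2,\qquad \sigma_{tot}^2=\frac1T\sum_t\mathbb E\,\mathbb E_x\|g_t(x)-\bar g_t\|^2 ,$$

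and assume $\sigma_{tot}<\infty$. We measure the estimator by

$$V=\frac1T\sum_t\mathbb E\|\hat g_t-\bar g_t\|^2 .$$

Let $\mathcal G_t$ be generated by the clustering, the randomness of the environment up to step $t$, and the randomness of the estimator before step $t$. The estimator is *unbiased* if $\mathbb E[\hat g_t\mid\mathcal G_t]=\bar g_t$.

Except in Theorem 4, $\mathbb P$ is uniform on $n$ examples. An estimator has *budget* $B$ if it makes at most $BT$ evaluations in expectation. This amounts to $\mathcal E=BT/n$ *epochs*. Plain minibatches give $V=\sigma_{tot}^2/B$. Minibatches stratified proportionally by the clustering give $V=\sigma_{in}^2/B$, which is our target.

**Regression on signatures.** In place of a label, each example carries a learned *signature* $y(x)\in\mathbb R^q$. At step $t$ we draw a pilot example $x_0\sim\mathbb P$ and set $h_t(x)=g_t(x)-g_t(x_0)$.

Let $S$ be a list of $m$ examples, called *anchors*. Let $Y_S\in\mathbb R^{m\times q}$ and $H_S\in\mathbb R^{m\times d}$ have as rows their signatures and their values of $h_t$. For $\lambda>0$, put

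$$M_S=m\lambda I+Y_SY_S^\top,\quad C_S=Y_S^\top M_S^{-1}H_S,\quad W_S=H_S^\top M_S^{-1}H_S,\quad \tau_t(S)=\operatorname{tr}W_S .$$

By the usual ridge regression formula, $C_S$ attains the minimum in

$$\tau_t(S)=\min_{C}\Big\{\frac1{m\lambda}\|H_S-Y_SC\|_F^2+\|C\|_F^2\Big\}.\tag{1}$$

The residual at an example $x$ is $R_t(S,x)=h_t(x)-C_S^\top y(x)$. With fresh samples $x_1,\dots,x_b\sim\mathbb P$, we form

$$\hat g_t=g_t(x_0)+C_S^\top\,\mathbb E_x y(x)+\frac1b\sum_{i=1}^bR_t(S,x_i).\tag{2}$$

For every $S$ this estimate is unbiased, with variance at most $\mathbb E_x\|R_t(S,x)\|^2/b$.

It remains to decide when the signatures must be improved. A small value of $\tau_t(S)$ does not certify small residuals. A few examples may have misleading signatures and very large residuals, and the anchors will usually miss them. We will therefore control the residuals only in sum over time.

## 4 The Uncover Algorithm

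Let $\Gamma=\mathbb E_x[y(x)y(x)^\top]$. Write $\operatorname{tail}_r(\Gamma)$ for the sum of all but the $r$ largest eigenvalues of $\Gamma$.

> **Algorithm 1: Uncover**
>
> *Parameters:* positive integers $m,b,r$, an integer $k\ge2$, a threshold $\gamma>0$ and a noise floor $s>0$. Signatures start empty ($q=0$).
>
> For $t=1,\dots,T$:
>
> 1. Set $\lambda=\big(Ts^2+\operatorname{tail}_r(\Gamma)\big)/r$ and draw the pilot $x_0$.
> 2. **Test.** Draw $k$ independent *probes*. Probe $j$ consists of anchors $S_j\sim\mathbb P^m$ and vectors $\xi_{j1},\dots,\xi_{j4}\sim\mathcal N(0,I_d)$. Its score is $\hat\tau_j=\frac14\sum_{i=1}^4\xi_{ji}^\top W_{S_j}\xi_{ji}$. The test *fires* with probability $\min\{1,\max_j\hat\tau_j/\gamma\}$.
> 3. **If it does not fire,** discard one probe of largest score. Choose $S$ uniformly from the other $k-1$ anchor lists, and return (2).
> 4. **If it fires, make a pass.** Run independent copies of the test until one fires, and let $K\ge1$ be the number of copies. Draw $\xi\sim\mathcal N(0,I_d)$. Evaluate $g_t$ on all examples and return $\bar g_t$. Append the coordinate $\sqrt K\,\langle h_t(x),\xi\rangle$ to every signature.

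Let $\mathcal F_t$ be generated by $\mathcal G_t$ and the pilot. Let $\pi_t$ be the probability that the test fires, given $\mathcal F_t$. The count $K$ has mean $1/\pi_t$, as in the geometric resampling of Neu & Bartók (2013). Thus the signatures form an unbiased sketch of the entire history of gradients.

If $\pi_t=0$, then $h_t=0$ almost everywhere and the output is exact. We omit such steps from all sums. The subscript "end" denotes values after step $T$, and $\mathbb E_{S,x}$ integrates over independent $S\sim\mathbb P^m$ and $x\sim\mathbb P$.

The next three lemmas hold for any distribution $\mathbb P$. They also hold if $\lambda$ is kept constant. The first says that anchors with an unusually large $\tau_t(S)$ are rarely used.

**Lemma 1 (selected anchors).** *Let $S^\circ$ be the list chosen in step 3. For every nonnegative $\mathcal F_t$-measurable function $\varphi$,*

$$\mathbb E\big[\varphi(S^\circ)\mathbf 1\{\text{no pass}\}\mid\mathcal F_t\big]\le\frac k{k-1}\,\mathbb E_S\Big[\varphi(S)\min\Big\{1,\frac{2\gamma\pi_t}{\tau_t(S)}\Big\}\Big].$$

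The second says that the remaining anchors predict well on average over time. The constant in front of $\sigma_{in}^2$ is close to one and does not grow with the length of the signatures.

**Lemma 2 (cumulative residual).** *For every clustering,*

$$\frac1T\sum_t\mathbb E\,\mathbb E_{S,x}\Big[\frac{\pi_t\,\|R_t(S,x)\|^2}{\pi_t+6\tau_t(S)}\Big]\le\Big(1+\frac2{mp_{\min}}\Big)\sigma_{in}^2+\frac{2N}T\,\mathbb E\lambda_{end}+2e^{-mp_{\min}}\sigma_{tot}^2 .$$

The third controls the number of passes. Let $G_t$ be the increase of $\Phi=\log\det(I+\Gamma/\lambda)$ caused by the coordinate appended at step $t$, before $\lambda$ is updated. Set $G_t=0$ if there is no pass.

**Lemma 3 (passes).** *For every clustering, $\mathbb E\operatorname{tr}\Gamma_{end}\le2T\sigma_{tot}^2$ and $\mathbb E\operatorname{tail}_N(\Gamma_{end})\le T\sigma_{in}^2$. Moreover,*

$$\mathbb E[\#\text{passes}]\le\frac{13}{\log(1+\gamma/k)}\;\mathbb E\sum_tG_t .$$

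**Theorem 1.** *In every environment, Uncover is unbiased. Outside its passes over the data, it makes at most $b+2km+1$ evaluations per step in expectation. The number of passes satisfies*

$$\mathbb E[\#\text{passes}]\le\frac{13\,r\,\big(1+4\log(1+2\sigma_{tot}^2/s^2)\big)}{\log(1+\gamma/k)} .$$

*For every clustering with $N\le r$,*

$$V\le\frac{k(1+12\gamma)}{(k-1)\,b}\bigg[\Big(1+\frac2{mp_{\min}}\Big)\sigma_{in}^2+\underbrace{\frac{2N}r\,(\sigma_{in}^2+s^2)}_{\text{learning}}+\underbrace{2e^{-mp_{\min}}\sigma_{tot}^2}_{\text{missed clusters}}\bigg].$$

**Remark.** The algorithm does not depend on the clustering, so the bound holds for the best one. It never solves a clustering problem, and its arithmetic is polynomial in $m$ and $q$. The estimate (2) is a weighted sum of current gradients, with weights that depend only on the signatures. The scores need only inner products with the vectors $\xi_{ji}$. If $x_1,\dots,x_b$ are drawn first, all $k$ candidate sums can be accumulated during the test. The memory is then $O(k)$ vectors in $\mathbb R^d$, matrices of order $m$ and $q$, and one scalar per example for each pass.

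From now on, $\sigma>0$ and $\rho\ge1$ are given bounds, and

$$\Lambda=2+\log\rho .$$

**Corollary 1.** *Suppose $\sigma_{tot}^2\le\rho\sigma^2$ and some clustering has $\sigma_{in}^2\le\sigma^2$. There is an absolute constant $C$ such that Uncover, tuned to have budget $B$, achieves the following.*

*(a) Let $0<\eta\le1$. If $B\ge C\eta^{-3}\Lambda/p_{\min}$ and $\mathcal E\ge C\eta^{-4}N\Lambda$, then $V\le(1+\eta)\sigma^2/B$.*

*(b) Let $A\ge2$. If $B\ge C\Lambda/p_{\min}$ and $\mathcal E\ge CN\Lambda/\log A$, then $V\le A\sigma^2/B$.*

## 5 The Price of Hidden Clusters

The following bounds apply to estimators with unlimited memory and computation. The estimator may choose its queries adaptively, may query earlier functions $g_{t'}$, and may know the law of the environment. The hard environments have $d=1$ and are drawn before the first step.

**Theorem 2.** *Let $N\ge2$ and $n\ge2N$.*

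*(a) Let $A\ge1$ and $\ell_*=\lfloor\log(\rho/3)/\log(2^{10}A)\rfloor$. Suppose $\ell_*\ge1$ and $T\ge(N-1)\ell_*$. There is an environment with $N$ clusters, $p_{\min}=1/(4N)$, $\sigma_{in}^2\le\sigma^2$ and $\sigma_{tot}^2\le\rho\sigma^2$, in which every unbiased estimator satisfies*

$$\mathcal E\le\frac{(N-1)\,\ell_*}{16}\quad\Longrightarrow\quad V>\frac{A\sigma^2}B .$$

*(b) Suppose $T\ge N-1$. There is an environment with $N$ clusters, $p_{\min}=1/(4N)$ and $0=\sigma_{in}<\sigma_{tot}$, in which every estimator, biased or not, with $\mathcal E\le(N-1)/16$ has $V\ge\sigma_{tot}^2/(192n)$.*

*(c) Let $0<p\le1/2$ with $pn$ an integer, and let $T$ be arbitrary. There is an environment with two clusters, $p_{\min}=p$ and $0=\sigma_{in}<\sigma_{tot}$, in which every estimator with budget $B\le n/16$ has $V\ge\frac p4e^{-9pB}\sigma_{tot}^2$.*

Part (a) matches Corollary 1(b). For $A\ge2$ and $\rho\ge3\cdot2^{10}A$, the worst-case number of epochs needed to come within a factor $A$ of stratified sampling is

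$$\Theta\Big(\frac{N\log\rho}{\log A}\Big),$$

with absolute constants. Part (b) shows that allowing bias does not eliminate the between-cluster variance in fewer than order $N$ epochs. Part (c) shows that the last term in Theorem 1 is unavoidable, however long training lasts. For $1/p\le B\le n/16$, the guarantee $V\le A\sigma^2/B$ forces $B\ge\log(\rho/(4A))/(9p)$.

## 6 Convergence Rates

Assume that $\nabla f$ is $L$-Lipschitz and that the initial gap $f-\inf f$ is at most $\Delta$. Assume that the stochastic gradients are unbiased and that, at every $\theta$:

- their total variance is at most $\rho\sigma^2$;
- their in-cluster variance is at most $\sigma^2$, for one fixed hidden clustering.

We assume no smoothness of individual losses or of cluster risks.

**Finite datasets.** Each example may receive fresh, independent augmentation noise at every step. This noise counts toward both variances.

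**Theorem 3.** *On $n$ examples, the following expected numbers of gradient evaluations suffice.*

*(a) For $\varepsilon^2\le L\Delta$, SGD with Uncover returns $\theta$ with $\mathbb E\|\nabla f(\theta)\|^2\le\varepsilon^2$ using*

$$O\Big(\frac{L\Delta\,\sigma^2}{\varepsilon^4}+\frac{\Lambda}{p_{\min}}\frac{L\Delta}{\varepsilon^2}+nN\Lambda\Big).$$

*(b) If $f$ is $\nu$-strongly convex and $\varepsilon\le\Delta/2$, accelerated SGD with Uncover returns $\theta$ with $\mathbb Ef(\theta)-\min f\le\varepsilon$ using*

$$O\Big(\frac{\sigma^2}{\nu\varepsilon}+\frac{\Lambda}{p_{\min}}\sqrt{\frac L\nu}\,\log\frac\Delta\varepsilon+nN\Lambda\Big).$$

In the setting of (a), the bound for plain SGD contains $\rho\,L\Delta\sigma^2/\varepsilon^4$, and the bound for full-batch descent contains $nL\Delta/\varepsilon^2$. In Theorem 3, $\rho$ appears only through its logarithm, and $n$ appears only in a term independent of $\varepsilon$. The rates of SVRG and SPIDER (Fang et al., 2018) are not comparable with ours, because they assume smoothness of the individual losses, at least in mean square.

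**Infinite streams.** Now let $\mathbb P$ be arbitrary. We can only draw independent samples and evaluate the gradient of each at several points. Under a bound on the total variance alone, this model requires $\Omega(\rho\,L\Delta\sigma^2/\varepsilon^4)$ samples (Arjevani et al., 2023).

**Theorem 4.** *For $\varepsilon^2\le L\Delta$, a streaming version of Uncover finds $\theta$ with $\|\nabla f(\theta)\|\le\varepsilon$ with probability at least $4/5$. Its expected number of gradient evaluations is*

$$O\bigg(N\Lambda\Big(\frac{L\Delta\,\sigma^2}{\varepsilon^4}+\frac{\Lambda}{p_{\min}}\frac{L\Delta}{\varepsilon^2}\Big)+N^2\Lambda^2\,\frac{\rho\sigma^2}{\varepsilon^2}\bigg).$$

So the existence of a good clustering is enough to replace the factor $\rho$ in the leading term by $N\log\rho$, with no labels and unknown proportions.

## 7 Conclusion and Perspectives

Between-cluster variance can be removed without cluster labels, cluster proportions or per-cluster buffers. For unbiased estimators, the price is $\Theta(N\log\rho)$ epochs.

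The results have limits. Theorem 1 bounds the variance on average over time, not at each step. Theorem 2 concerns gradient estimation, so it does not show that every optimizer must pay the term $nN\Lambda$ in Theorem 3. We do not know whether the leading factor $N\Lambda$ in Theorem 4 is necessary. Finally, we report no experiments, and whether the gradients of a given network admit a good clustering is an empirical question. Faghri et al. (2020) found such structure on MNIST but not on ImageNet.

## Appendix: Proofs

Given $\mathcal F_t$ and a pass, $K$ and $\xi$ are independent, with $\mathbb EK=1/\pi_t$ and $\mathbb EK^2\le2/\pi_t^2$. Hence, for every $\mathcal F_t$-measurable vector $v$,

$$\mathbb E\big[\mathbf 1\{\text{pass at }t\}\,K\langle v,\xi\rangle^2\mid\mathcal F_t\big]\le\|v\|^2,\tag{3}$$

with equality when $\pi_t>0$.

### A.1 Proof of Lemma 1

Condition on $\mathcal F_t$, and let $P_j=\min\{1,\max_{i\ne j}\hat\tau_i/\gamma\}$. This variable is independent of probe $j$, and $\mathbb EP_j\le\pi_t$.

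If there is no pass and probe $j$ is not discarded, then $\hat\tau_j\le\max_{i\ne j}\hat\tau_i<\gamma$. In that case $\hat\tau_j\le\gamma P_j$. The left side of the lemma is therefore at most

$$\frac1{k-1}\sum_{j=1}^k\mathbb E\big[\varphi(S_j)\mathbf 1\{\hat\tau_j\le\gamma P_j\}\big].$$

Fix $S_j$ with $\tau_t(S_j)>0$. Diagonalizing $W_{S_j}$ shows that $\hat\tau_j/\tau_t(S_j)$ is a convex combination of variables with law $\chi_4^2/4$. Since $\mathbb E[4/\chi_4^2]=2$, convexity gives $\mathbb E[1/\hat\tau_j\mid S_j]\le2/\tau_t(S_j)$. By Markov's inequality,

$$\Pr(\hat\tau_j\le\gamma P_j\mid S_j)\le\mathbb E[\gamma P_j/\hat\tau_j\mid S_j]\le2\gamma\pi_t/\tau_t(S_j).$$

This probability is also at most one, which covers the case $\tau_t(S_j)=0$. ∎

### A.2 Proof of Lemma 2

Fix a list $S$ and an example $x$ for the entire run. They serve only in the analysis, so the environment cannot adapt to them. Consider the potential

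$$\Psi(S,x)=\min_{w\in\mathbb R^m}\big\{\|y(x)-Y_S^\top w\|^2+m\lambda\|w\|^2\big\}.$$

It starts at zero, and raising $\lambda$ cannot decrease it. Its minimizer is $w_x=M_S^{-1}Y_Sy(x)$, and $H_S^\top w_x=C_S^\top y(x)$.

*Step 1: growth of the potential.* We use the recursive least squares identity (Hassibi & Kailath, 2001; Zhdanov & Kalnishkan, 2013). Suppose a coordinate $u(\cdot)$ is appended, with values $u_S\in\mathbb R^m$ on the anchors. The objective becomes

$$\Psi(S,x)+(w-w_x)^\top M_S(w-w_x)+(u(x)-u_S^\top w)^2 .$$

Its minimum exceeds $\Psi(S,x)$ by $(u(x)-u_S^\top w_x)^2/(1+u_S^\top M_S^{-1}u_S)$.

Take $u=\sqrt K\langle h_t,\xi\rangle$, and write $R=R_t(S,x)$ and $\tau=\tau_t(S)$. The increase equals $U/(1+Z)$, where

$$U=K\langle R,\xi\rangle^2,\qquad Z=K\,\xi^\top W_S\,\xi .$$

Given $\mathcal F_t$ and a pass, $\mathbb EU=\|R\|^2/\pi_t$ and

$$\mathbb E[UZ]=\mathbb EK^2\,\big(\|R\|^2\tau+2R^\top W_SR\big)\le6\|R\|^2\tau/\pi_t^2 .$$

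For $R\neq0$, Cauchy–Schwarz gives $\mathbb E[U/(1+Z)]\ge(\mathbb EU)^2/\mathbb E[U(1+Z)]$. Multiply by the probability $\pi_t$ of a pass. The expected increase of $\Psi(S,x)$ at step $t$, given $\mathcal F_t$, is then at least

$$\frac{\pi_t\|R\|^2}{\pi_t+6\tau}.$$

This is trivial for $R=0$. Summing over $t$ and integrating over $(S,x)$, the left side of the lemma is at most $\frac1T\mathbb E\,\mathbb E_{S,x}\Psi_{end}(S,x)$.

*Step 2: size of the potential.* Let $m_c$ be the number of anchors in cluster $c$. Let $w=w(S,x)$ put weight $1/m_{c(x)}$ on each anchor in the cluster of $x$, and weight zero elsewhere. If there is no such anchor, let $w=0$. This vector is determined before the first step. Substituting it in $\Psi_{end}$ and applying (3) to each coordinate gives

$$\mathbb E\Psi_{end}(S,x)\le\sum_t\mathbb E\|h_t(x)-H_S^\top w\|^2+\mathbb E\big[m\lambda_{end}\|w\|^2\big].\tag{4}$$

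Now integrate over $(S,x)$. The count $m_c$ is binomial with parameters $m$ and $p_c$, the mass of cluster $c$. Hence

$$\mathbb E_S\Big[\frac{\mathbf 1\{m_c\ge1\}}{m_c}\Big]\le\mathbb E_S\Big[\frac2{m_c+1}\Big]\le\frac2{mp_c},\qquad \Pr(m_c=0)\le e^{-mp_{\min}} .$$

It follows that $m\,\mathbb E_{S,x}\|w\|^2\le2N$.

Condition on $c(x)=c$ and on $m_c\ge1$. Then $x$ and the anchors in $c$ are independent draws from that cluster. So the mean of $\|h_t(x)-H_S^\top w\|^2$ is $1+1/m_c$ times the variance of $g_t$ within $c$.

When $m_c=0$, the term equals $\|h_t(x)\|^2$. Because the pilot is an independent sample,

$$\sum_t\mathbb E\,\mathbb E_x\|h_t(x)\|^2=2T\sigma_{tot}^2 .\tag{5}$$

Inserting these facts in (4) proves the lemma. ∎

### A.3 Proof of Lemma 3

The trace bound follows from (3) and (5).

The quantity $\operatorname{tail}_N(\Gamma)$ is the least mean squared distance from $y(x)$ to a subspace of dimension at most $N$. The cluster means $\bar y^{(c)}$ span such a subspace, so

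$$\operatorname{tail}_N(\Gamma)\le\mathbb E_x\|y(x)-\bar y^{(c(x))}\|^2 .$$

Applying (3) with $v=g_t(x)-\bar g_t^{(c(x))}$ gives $\mathbb E\operatorname{tail}_N(\Gamma_{end})\le T\sigma_{in}^2$.

At a pass, the Schur complement formula gives $G_t=\log(1+K\xi^\top W^*\xi)$, where

$$W^*=\frac1\lambda\Big(\mathbb E_x[h_th_t^\top]-\mathbb E_x[h_ty^\top](\lambda I+\Gamma)^{-1}\mathbb E_x[yh_t^\top]\Big)\succeq0 .$$

Its trace is

$$\tau^*=\min_C\Big\{\frac1\lambda\mathbb E_x\|h_t(x)-C^\top y(x)\|^2+\|C\|_F^2\Big\}.$$

Using this minimizer in (1) shows $\mathbb E_S\tau_t(S)\le\tau^*$. Each score has conditional mean $\tau_t(S_j)$. Bounding the largest score by the sum of the scores yields $\pi_t\le k\tau^*/\gamma$.

Condition on $\mathcal F_t$ and a pass. Diagonalize $W^*$ and use concavity of the logarithm. This gives $\mathbb EG_t\ge\mathbb E\log(1+K\tau^*\zeta^2)$, where $\zeta\sim\mathcal N(0,1)$ is independent of $K$.

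Each value of $K$ has probability at most $\pi_t$, so $\Pr(K\ge1/(2\pi_t))\ge1/2$. Also $\Pr(\zeta^2\ge2)>0.157$. Hence, with probability at least $1/13$,

$$K\tau^*\zeta^2\ge\tau^*/\pi_t\ge\gamma/k .$$

Therefore $\mathbb E[G_t\mid\mathcal F_t]\ge\frac{\pi_t}{13}\log(1+\gamma/k)$. Summing over $t$ completes the proof. ∎

### A.4 Proof of Theorem 1

*Bias and cost.* Given the pilot, the test and the chosen anchors, both possible outputs have mean $\bar g_t$. A test costs $km$ evaluations. The expected number of repeated tests per step is $\pi_t\,\mathbb EK\le1$. Adding the pilot and the batch gives $b+2km+1$.

*Monotonicity of $\lambda$.* At a pass, the old $\Gamma$ is a principal submatrix of the new one. By Cauchy interlacing,

$$\operatorname{tail}_{r+1}(\Gamma_{new})\le\operatorname{tail}_r(\Gamma_{old})\le\operatorname{tail}_r(\Gamma_{new}).\tag{6}$$

So $\lambda$ never decreases, as the proof of Lemma 2 requires.

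*Variance.* Apply Lemma 1 with $\varphi(S)=\mathbb E_x\|R_t(S,x)\|^2/b$. Use the inequality

$$\min\Big\{1,\frac{2\gamma\pi}{\tau}\Big\}\le(1+12\gamma)\frac{\pi}{\pi+6\tau},$$

and then Lemma 2. The result is

$$V\le\frac{k(1+12\gamma)}{(k-1)b}\Big[\Big(1+\frac2{mp_{\min}}\Big)\sigma_{in}^2+\frac{2N}T\mathbb E\lambda_{end}+2e^{-mp_{\min}}\sigma_{tot}^2\Big].\tag{7}$$

Since $r\ge N$, Lemma 3 gives $\mathbb E\lambda_{end}\le T(s^2+\sigma_{in}^2)/r$. This proves the variance bound.

*Passes.* The sum $\sum_tG_t$ equals $\Phi_{end}$ plus the total decrease of $\Phi$ caused by updates of $\lambda$. Let $\alpha_i$ be the eigenvalues of $\Gamma_{new}$. For $\lambda\ge\lambda_{old}$, inequality (6) gives

$$-\frac{\partial\Phi}{\partial\log\lambda}=\sum_i\frac{\alpha_i}{\alpha_i+\lambda}\le r+1+\frac{\operatorname{tail}_r(\Gamma_{old})}{\lambda_{old}}\le2r+1 .$$

Put $X=\operatorname{tr}\Gamma_{end}/(Ts^2)$. Over the run, $\lambda$ grows by a factor of at most $1+X$. The total decrease is therefore at most $(2r+1)\log(1+X)$.

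To bound $\Phi_{end}$, use concavity for the top $r$ eigenvalues and $\log(1+u)\le u$ for the others:

$$\Phi_{end}\le r\log\Big(1+\frac{\operatorname{tr}\Gamma_{end}}{r\lambda_{end}}\Big)+\frac{\operatorname{tail}_r(\Gamma_{end})}{\lambda_{end}} .\tag{8}$$

The right side is at most $r\log(1+X)+r$. Hence $\sum_tG_t\le r+4r\log(1+X)$. Lemma 3 and Jensen's inequality finish the proof. ∎

### A.5 Proof of Corollary 1

(a) It suffices to prove $V\le(1+O(\eta))\sigma^2/B$ for $\eta\le1/4$ and then rescale $\eta$. Take

$$k=\lceil1/\eta\rceil+1,\quad\gamma=\eta,\quad r=\lceil N/\eta\rceil,\quad s=\sigma,\quad m=\Big\lceil\frac{\Lambda}{\eta p_{\min}}\Big\rceil,\quad b=\lfloor(1-2\eta)B\rfloor .$$

Then $2/(mp_{\min})\le\eta$ and $2\rho e^{-mp_{\min}}\le2e^{-2/\eta}\le\eta$. Theorem 1 gives

$$V\le(1+\eta)(1+12\eta)(1+6\eta)\,\sigma^2/b .$$

The pilot and tests cost $O(\eta^{-2}\Lambda/p_{\min})$ per step, and the expected number of passes is $O(\eta^{-3}N\Lambda)$. For large $C$, each of these uses at most $\eta BT$ evaluations, so the budget is met.

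(b) For $A$ below any fixed constant, use (a) with $\eta=1$. For larger $A$, take $k=2$, $\gamma=\sqrt A$, $r=N$, $s=\sigma$ and $m=b=\lfloor B/12\rfloor\ge\Lambda/p_{\min}$. The bracket in Theorem 1 is at most $7\sigma^2$. Hence

$$V\le14(1+12\sqrt A)\,\sigma^2/b\le A\sigma^2/B .$$

The steps cost at most $(5b+1)T\le BT/2$ evaluations. The $O(N\Lambda/\log A)$ passes cost at most $BT/2$. ∎

### A.6 Proof of Theorem 2

**The construction.** Let $D=2^{10}A$. Give each of the $N$ clusters a fixed *core* of $\lfloor n/(2N)\rfloor\ge n/(4N)$ examples. At least $n/2$ examples remain.

Each remaining example independently receives a *type*. For $1\le c\le N-1$ and $1\le\ell\le\ell_*$, it has type $(c,\ell)$ with probability

$$q_\ell=\frac{D^{1-\ell}}{8N},$$

and it then belongs to cluster $c$. Otherwise it has type $0$ and belongs to cluster $N$. Since $\sum_\ell q_\ell\le1/(4N)$, type $0$ has probability $q_0\ge3/4$.

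There are $J=(N-1)\ell_*$ phases, indexed by $(c,\ell)$ in lexicographic order. Each lasts $\lfloor T/J\rfloor$ steps, and $g_t=0$ on any leftover steps. Define $z_\ell>0$ by

$$z_\ell^2=\frac{D\sigma^2}{2q_\ell}=4ND^\ell\sigma^2 .$$

In phase $(c,\ell)$, let $g_t=z_\ell$ on core $c$ and on the types $(c,\ell')$ with $\ell'\le\ell$. Let $g_t=0$ elsewhere.

This function differs from $z_\ell\mathbf 1\{c(x)=c\}$ only on the types $(c,\ell')$ with $\ell'>\ell$. Its expected in-cluster variance is thus at most $z_\ell^2\cdot2q_\ell/D=\sigma^2$. Its expected second moment is at most

$$z_\ell^2\Big(\frac1{2N}+\frac1{4N}\Big)=3D^\ell\sigma^2\le\rho\sigma^2 .$$

**The error at one step.** The following argument is a sequential Cramér–Rao bound, in the manner of Wolfowitz (1947) and O'Donnell & Servedio (2007).

Fix a phase $(c,\ell)$. Let $U$ be the set of non-core examples of type $0$ or $(c,\ell)$. For $i\in U$, let $X_i$ indicate type $(c,\ell)$. Earlier phases do not distinguish these two types. So, given $U$, the types outside $U$ and the history before the phase, the $X_i$ are independent Bernoulli variables with mean $\bar q=q_\ell/(q_\ell+q_0)$. Their variance $v$ is at least $q_\ell q_0$, and therefore

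$$z_\ell^2v>D\sigma^2/4 .$$

Consider a step $t$ of this phase. Let $b_t$ be the number of evaluations at that step, and let $\delta=\hat g_t-\bar g_t$. Define two subsets of $U$:

- $U'$ contains the examples whose value in this phase is first queried at step $t$;
- $U''$ contains the examples whose value in this phase is still unqueried after step $t$.

Let $Z'$ and $Z''$ be the sums of $X_i-\bar q$ over these sets. Unqueried indicators remain independent with mean $\bar q$, so $Z'$ is a stopped martingale. Hence $\mathbb EZ'^2=v\,\mathbb E|U'|\le v\,\mathbb Eb_t$.

Now condition on $U$, the types outside $U$, and the estimator's observations and randomness through step $t$. Then $\delta$ equals a constant minus $z_\ell Z''/n$, and $Z''$ has mean zero and variance $v|U''|$. Consequently,

$$\mathbb E[\delta Z'']=-\frac{z_\ell v}n\,\mathbb E|U''|,\qquad \mathbb E\delta^2\ge\frac{z_\ell^2v}{n^2}\,\mathbb E|U''| .\tag{9}$$

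The sum $Z'+Z''$ is $\mathcal G_t$-measurable. An unbiased estimator therefore has $\mathbb E[\delta(Z'+Z'')]=0$. By (9) and Cauchy–Schwarz,

$$\mathbb E\delta^2\ge\frac{(\mathbb E[\delta Z'])^2}{\mathbb EZ'^2}\ge\frac{z_\ell^2v\,(\mathbb E|U''|)^2}{n^2\,\mathbb Eb_t}.\tag{10}$$

**Part (a).** Call a phase *cheap* if its expected number of evaluations is at most $n/8$. If $\mathcal E\le J/16$, at least half of the phases are cheap. Together they contain at least $T/4$ steps.

At each such step, $\mathbb E|U''|\ge3n/8-n/8=n/4$. So (10) gives $\mathbb E\delta^2>D\sigma^2/(64\,\mathbb Eb_t)$. Since $\sum_t\mathbb Eb_t\le BT$, Cauchy–Schwarz yields

$$TV>\frac{D\sigma^2}{64}\cdot\frac{(T/4)^2}{BT}=\frac{A\sigma^2T}B .$$

**Part (b).** Use the same construction with a single level, $\ell_*=1$. Then $\sigma_{in}=0$ and $\sigma_{tot}^2\le3D\sigma^2$. The second bound in (9) does not use unbiasedness. It gives $\mathbb E\delta^2\ge D\sigma^2/(16n)$ on at least $T/4$ steps. Hence $V\ge D\sigma^2/(64n)\ge\sigma_{tot}^2/(192n)$.

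**Part (c).** Let the clusters be a uniformly random set $Q$ of $pn$ examples and its complement. Draw a step $t^*$ uniformly. With probability $1/2$, all $g_t$ vanish. Otherwise $g_{t^*}=\mathbf 1_Q$ and all other $g_t$ vanish. Then $\sigma_{in}=0$ and $\sigma_{tot}^2\le p/(2T)$.

Run the estimator in both cases with the same random bits. The all-zero run makes at most $2BT$ evaluations in expectation, and it is independent of $(t^*,Q)$. With probability at least $1/2$, it makes at most $4B\le n/4$ evaluations at step $t^*$. These all miss $Q$ with probability at least

$$(1-4p/3)^{4B}\ge e^{-9pB},$$

where we used $\log(1-4p/3)\ge-9p/4$ on $[0,1/2]$.

On this event, both runs return the same value at step $t^*$. Their targets are $0$ and $p$, so their squared errors sum to at least $p^2/2$. Thus $TV\ge p^2e^{-9pB}/8$, which gives the claim. ∎

### A.7 Proof of Theorem 3

Take $k=\gamma=2$, $r=N$, $s=\sigma$ and $m=b=\lceil\Lambda/p_{\min}\rceil$. Let $g_t(x)$ be the gradient of example $x$ at $\theta_t$, with one augmentation drawn for each pair $(t,x)$. Then $\sigma_{in}^2\le\sigma^2$ and $\sigma_{tot}^2\le\rho\sigma^2$. Theorem 1 gives $V\le350\sigma^2/b$ at an expected cost of $O(bT+nN\Lambda)$.

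The augmentations are independent across examples. So $\bar g_t$ is an unbiased estimate of $\nabla f(\theta_t)$ with variance at most $\sigma^2/n$. We may assume $b\le n$. Otherwise, average $\lceil b/n\rceil$ independent full passes at every step, which costs at most $2b$ and has variance at most $\sigma^2/b$.

Let $\omega_t>0$ be deterministic weights with average $\bar\omega$. Run Uncover on $\sqrt{\omega_t/\bar\omega}\;g_t$ and undo the scaling in its output. The scaled sequence obeys the same two variance bounds. Hence the errors $\delta_t=\hat g_t-\nabla f(\theta_t)$ are martingale differences, and

$$\sum_t\omega_t\,\mathbb E\|\delta_t\|^2\le v\sum_t\omega_t,\qquad v=351\sigma^2/b .\tag{11}$$

**Part (a).** Run $\theta_{t+1}=\theta_t-\mu\hat g_t$ with $\mu\le1/L$. Smoothness and (11), with equal weights, give

$$\frac1T\sum_t\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2\Delta}{\mu T}+L\mu v .$$

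Choose $\mu=\min\{1/L,\varepsilon^2/(2Lv)\}$ and $T=\lceil4\Delta/(\mu\varepsilon^2)\rceil$, and return a uniformly random iterate. Then $bT=O(bL\Delta/\varepsilon^2+L\Delta\sigma^2/\varepsilon^4)$.

**Part (b).** We use restarted accelerated SGD (Lan, 2012; Ghadimi & Lan, 2013). Consider a stage of length $I\ge I_0=\lceil\sqrt{32L/\nu}\rceil$. Let

$$a_i=\frac{8i}{\nu I(I+1)},\qquad A_i=a_1+\dots+a_i,\qquad A_0=0 .$$

Then $2La_i^2\le A_i$ and $A_I=4/\nu$. Starting from $u_0=z_0$, iterate

$$\theta_i=\frac{A_{i-1}u_{i-1}+a_iz_{i-1}}{A_i},\qquad z_i=z_{i-1}-a_i\hat g_i,\qquad u_i=\frac{A_{i-1}u_{i-1}+a_iz_i}{A_i}.$$

Let $\theta^*$ be the minimizer. Smoothness and convexity give

$$A_if(u_i)\le A_{i-1}f(u_{i-1})+a_if(\theta^*)+a_i\langle\hat g_i-\delta_i,z_i-\theta^*\rangle+\tfrac14\|z_i-z_{i-1}\|^2 .$$

The two parts of the inner product satisfy

$$a_i\langle\hat g_i,z_i-\theta^*\rangle=\tfrac12\|z_{i-1}-\theta^*\|^2-\tfrac12\|z_i-\theta^*\|^2-\tfrac12\|z_i-z_{i-1}\|^2,$$

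$$-a_i\langle\delta_i,z_i-\theta^*\rangle\le-a_i\langle\delta_i,z_{i-1}-\theta^*\rangle+a_i^2\|\delta_i\|^2+\tfrac14\|z_i-z_{i-1}\|^2 .$$

Sum over $i$, take expectations, and use $\frac\nu2\|z_0-\theta^*\|^2\le f(u_0)-f(\theta^*)$. This yields

$$\mathbb E[f(u_I)-f(\theta^*)]\le\tfrac14\,\mathbb E[f(u_0)-f(\theta^*)]+\frac{16}{\nu I^2}\sum_{i=1}^I\mathbb E\|\delta_i\|^2 .$$

Run $J=\lceil\log_2(\Delta/\varepsilon)\rceil$ stages, each started from the output of the previous one. Stage $j$ has length

$$I_j=\max\Big\{I_0,\Big\lceil\frac{64\cdot2^jv}{\nu\Delta}\Big\rceil\Big\}.$$

Use a single instance of Uncover throughout, with weight $\omega_t=4^{j-J}\cdot16/(\nu I_j^2)$ during stage $j$. By (11), the final expected gap is at most

$$4^{-J}\Delta+\sum_{j=1}^J4^{j-J}\frac{16v}{\nu I_j}\le4^{-J}\Delta+2^{-J-1}\Delta\le\varepsilon .$$

The number of steps is $T=O(JI_0+v/(\nu\varepsilon))$, which gives the stated cost. ∎

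### A.8 Proof of Theorem 4

Take $k=\gamma=2$ and $m=b=\lceil\Lambda/p_{\min}\rceil$. Run SGD with step size $\mu\le1/(6L)$, and modify Uncover in four ways.

1. Keep $\lambda=T\sigma^2/N$ constant.
2. At a pass, store $\theta_t$, $K$, $\xi$ and $\langle g_t(x_0),\xi\rangle$. The corresponding signature coordinate of any new sample then costs one gradient evaluation.
3. At a pass, compute the average $\tilde g_t$ of $g_t$ over $n$ fresh samples and return it. In later uses of (2), replace the mean of the new coordinate by $\sqrt K\langle\tilde g_t-g_t(x_0),\xi\rangle$.
4. Stop after pass number $q_*=\lceil200N\Lambda\rceil$. For the analysis, set $g_t=0$ from then on.

Write the output as $\hat g_t+\beta_t$, where $\hat g_t$ is what would be returned with exact means. Lemmas 1–3 apply to $\hat g_t$, because the environment may depend on the past in any way. In particular, $\hat g_t$ is unbiased, and (7) gives $V\le250\sigma^2/b$.

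*Number of passes.* Since $\lambda$ is constant, $\sum_tG_t=\Phi_{end}$. Inequality (8) with $r=N$ and Lemma 3 give

$$\mathbb E[\#\text{passes}]\le\frac{13N}{\log2}\big(1+\log(1+2\rho)\big)\le20N\Lambda .$$

So the run stops early with probability at most $1/10$.

*Error from the estimated means.* Let $e_t$ be the vector of errors in the stored means before step $t$. The average $\tilde g_t$ is independent of $K$ and $\xi$. As in (3), it follows that $\mathbb E\|e_{end}\|^2\le T\rho\sigma^2/n$.

At a step without a pass, $\beta_t=C_S^\top e_t$, and $\|C_S\|_F^2\le\tau_t(S)$ by (1). Lemma 1 with $\varphi=\tau_t$ gives

$$\mathbb E\big[\|\beta_t\|^2\mathbf 1\{\text{no pass}\}\mid\mathcal F_t\big]\le8\pi_t\|e_t\|^2 .$$

Moreover,

$$\sum_t\mathbb E\big[\pi_t\|e_t\|^2\big]=\mathbb E\sum_{\text{passes }t}\|e_t\|^2\le q_*\,\mathbb E\|e_{end}\|^2 .$$

At a pass, $\|\beta_t\|^2$ has conditional mean at most $\rho\sigma^2/n$. Altogether,

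$$\frac1T\sum_t\mathbb E\|\beta_t\|^2\le\frac{(8q_*+1)\rho\sigma^2}n .$$

*Descent.* While the run continues, put $\delta_t=\hat g_t-\nabla f(\theta_t)$. Smoothness, the bound $\mu\le1/(6L)$ and the inequality $|\langle\nabla f,\beta_t\rangle|\le\frac14\|\nabla f\|^2+\|\beta_t\|^2$ give

$$f(\theta_{t+1})\le f(\theta_t)-\frac\mu2\|\nabla f(\theta_t)\|^2-\mu\langle\nabla f(\theta_t),\delta_t\rangle+\frac{3L\mu^2}2\|\delta_t\|^2+\frac{5\mu}4\|\beta_t\|^2 .$$

Summing and taking expectations,

$$\frac1T\sum_t\mathbb E\big[\|\nabla f(\theta_t)\|^2\mathbf 1\{\text{not stopped before }t\}\big]\le\frac{2\Delta}{\mu T}+\frac{750L\mu\sigma^2}b+\frac{5(8q_*+1)\rho\sigma^2}{2n}.$$

Choose

$$\mu=\min\Big\{\frac1{6L},\frac{b\,\varepsilon^2}{22500L\sigma^2}\Big\},\qquad T=\Big\lceil\frac{60\Delta}{\mu\varepsilon^2}\Big\rceil,\qquad n=\Big\lceil\frac{75(8q_*+1)\rho\sigma^2}{\varepsilon^2}\Big\rceil .$$

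The right side is then at most $\varepsilon^2/10$. Return $\theta_t$ for a uniformly random $t$. By Markov's inequality and the bound on early stopping, the failure probability is at most $1/10+1/10$. The expected number of evaluations is at most $(q_*+1)(5b+1)T+q_*n$, which is the stated bound. ∎
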